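# The Second Clock Limits the Convergence of Peak Time-Windowed Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller, Schmid, Tacchi, Henrion and Smith bound the largest mean of a signal over a sliding window by a moment-SOS hierarchy in which the closing time of the window is an extra variable. This paper shows that this second clock limits convergence. Consider a polynomial ordinary differential equation with an interior optimal window. Let $\mu$ be the order at which the signal leaves its value at the opening time, and let $\nu$ be the order of the maximum of the windowed mean. If $\nu>\mu+1$, or if $\nu=\mu+1$ and the leading coefficients satisfy an explicit condition, then every certificate of degree $2k$ in the second clock has error at least $ck^{-\nu/(\nu-\mu)}$, whatever its dependence on time and state. For a single initial state and a unique optimal window, the hierarchy attains this order. Every rational number greater than one is therefore an exact convergence exponent, already for linear systems.

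In the same setting, nonzero slopes at both window edges give a dichotomy. Slopes of equal sign force error $\Theta(k^{-2})$. With opposite signs, appending $r$ suitable linear states gives error $O(k^{-2r-2}\log^2k)$. For diffusions whose signal is random when an interior optimal window opens, the lower bound is $c/k$.

## 1 Introduction

Thermal ratings restrict the average load on a component over a time window. For a process $x(t)$, a polynomial $p$, a horizon $T$ and a window length $h\in(0,T)$, checking such a rating leads to the following problem.

**Problem 1.1.** Compute
$$P^*=\max_{s\in[h,T],\ x_0\in X_0}P(s,x_0),\qquad P(s,x_0)=\frac1h\,\mathbb E\int_{s-h}^s p(x(t\mid x_0))\,dt .$$

The method of [1] carries the closing time $s$ alongside the running time $t$. It produces semidefinite bounds $p_k^*$ that converge to $P^*$, with no stated rate. The cost of $s$ in matrix size is computed in [1]. The question here is its cost in accuracy.

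Upper bounds on the error of occupation-measure hierarchies appear in [2, 3]. Lower bounds by approximation theory go back to Stengle [4], and optimal worst-case rates for static polynomial optimization were announced in [5]. These results do not determine the rate for Problem 1.1, where the auxiliary function is also unknown and must satisfy different inequalities on the two sides of the moving edge $t=s-h$.

Several tools below are borrowed. Control of certificate errors by Chebyshev coefficients is used in [6], and gluing of smooth sums of squares in [7]. Section 6 uses Hermite's interpolation by exponential polynomials. The large dimension of polynomial spaces on exponential curves, on which that section relies, also underlies [8, 9].

The contributions are:

- Lower bounds for interior optimal windows, under explicit conditions at the opening edge. They allow any initial set and restrict only the degree in $s$ (Theorem 4.2).
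- A matching upper bound for nonlinear deterministic systems with one initial state and one optimal window (Theorem 5.1). Every rational exponent above one occurs (Corollary 7.1).
- A proof that, in this setting and for nonzero edge slopes, the obstruction is the only thing that prevents acceleration to any algebraic order by appended states (Theorem 6.1).

Section 2 recalls the hierarchy, and Section 3 defines the obstruction. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats unobstructed windows, Section 7 gives examples, and Section 8 concludes. Three technical lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

ODE, SDE and SOS stand for ordinary differential equation, stochastic differential equation and sum of squares. The order $k$ is always sufficiently large. Constants $c,C>0$ may change between lines and depend on the instance, but not on $k$, the certificate or the feasible point. A quantity is $O(k^{-\infty})$ if it is $O(k^{-M})$ for every $M$. The relation $A\lesssim B$ means $A\le B+O(k^{-\infty})$.

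The quadratic module of polynomials $g_i$ consists of the sums $\sigma_0+\sum_i g_i\sigma_i$ with each $\sigma_i$ SOS. Its truncation at a given degree restricts the degree of every summand.

### 2.2 Moment and Function Programs

Let $\mathcal L$ be the generator, including $\partial_t$ and treating $s$ as a constant. Put $u=t-s+h$ and
$$g_h=(T-s)(s-h),\qquad g_+=u(h-u),\qquad g_-=-ut .$$
The sets $\Omega_\pm=\{g_h\ge0,\ g_\pm\ge0\}$ describe the times inside and before the window.

The following is [1, Problem 6.2], with the localizing constraints of the state set $X$ and of $X_0$ included.

**Problem 2.1.** Find $p_k^*=\sup y^+(p)/h$ over linear functionals $y^0,y^\tau,y^+,y^-$ such that $y^0(1)=1$, $y^+(1)=h$ and
$$y^\tau(v(s,s,x))=y^0(v(s,0,x))+(y^++y^-)(\mathcal Lv)\qquad(\deg v\le2k).\tag{1}$$
The functionals are nonnegative on the truncated modules of $[h,T]\times X_0$, $[h,T]\times X$ and $\Omega_\pm\times X$, respectively. The truncation degree is $2k$, raised for $y^\pm$ as needed to accommodate $\mathcal Lv$.

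Write $\varepsilon_k=p_k^*-P^*$. A *certificate* is a feasible point $(v,\gamma,\xi)$ of the function program [1, Problem 4.4]:
$$\begin{aligned}
v(s,0,x)&\le\gamma\ \text{ on }[h,T]\times X_0,& v(s,s,x)&\ge0\ \text{ on }[h,T]\times X,\\
\mathcal Lv+p/h&\le\xi\ \text{ on }\Omega_+\times X,& \mathcal Lv&\le0\ \text{ on }\Omega_-\times X.
\end{aligned}$$
Its *excess* is $\varepsilon=\gamma+h\xi-P^*$. It has *clock degree* at most $2k$ if $v=\sum_{i\le2k}s^iv_i(t,x)$, with arbitrary $v_i\in C^{1,2}$.

**Lemma 2.2.** Under Assumptions A1 and A2 below, $\varepsilon_k$ is at least the infimal excess of polynomial certificates of degree at most $2k$.

*Proof.* These certificates form a linear program with finitely many variables and continuous constraints on compact index sets. Its value is at least $P^*$ by Dynkin's formula. The point $v=M(T+1-t)$, $\gamma=M(T+2)$, $\xi=0$ is strictly feasible for large $M$. A program with these properties has a dual solution in nonnegative measures with the same value [10]. The moments of these measures are feasible for Problem 2.1. ∎

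### 2.3 Polynomial Inequalities

Four classical facts are used.

- **Putinar** [11]. If a quadratic module contains a ball constraint, then it contains every polynomial that is strictly positive on the set it describes.
- **Markov–Lukács.** A polynomial of degree at most $2J$ that is nonnegative on $[t_-,t_+]$ equals $\phi_1^2+(t-t_-)(t_+-t)\phi_2^2$, with $\deg\phi_1\le J$ and $\deg\phi_2<J$.
- **Bernstein.** Every polynomial $Q$ satisfies $|Q(z)|\le e^{|z|\deg Q}\max_{[-1,1]}|Q|$ for $z\in\mathbb C$.
- **Freud** [12]. On a compact interval, an absolutely continuous function whose derivative has bounded variation has polynomial majorants of degree $J$ with $L^1$ error $O(J^{-2})$.

**Lemma 2.3.** Fix $R>0$ and an integer $\nu\ge0$.

1. There is $c_0>0$ such that, if $\deg Q\le2k$ and $|Q(u)|\le(1+k|u|)^\nu$ on $[-R,R]$, then $|Q^{(i)}(u)|\le C_ik^i$ for $|u|\le c_0/k$.
2. There are polynomials $U^\pm$ of degree at most $k/8$ with $U^-\le\mathbf 1_{u\ge0}\le U^+$ and $U^+-U^-\le C(1+k|u|)^{-\nu-2}$ on $[-R,R]$.

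*Proof.* See Appendix A. ∎

## 3 Time-Windowed Edge Setup

### 3.1 Assumptions

The following hold throughout.

- **A1.** The dynamics are a polynomial Itô SDE, possibly an ODE. The sets $X_0$ and $X$ are compact and basic semialgebraic, and the description of $X$ includes a ball constraint.
- **A2.** Trajectories from $X_0$ almost surely remain in the interior of $X$ up to time $T$.
- **A3.** Problem 1.1 has a maximizer $(b,x_0)$ with $h<b<T$.

Write $a=b-h$ and $x(t)=x(t\mid x_0)$. The upper bounds also need:

- **A4.** The dynamics are an ODE $\dot x=f(t,x)$. The initial set is $\{x_0\}$, described by $-|x-x_0|^2\ge0$ or by linear equations. The optimal closing time $b$ is unique.

### 3.2 Obstructed Windows

The loss from shifting the optimal window by $\sigma$ is
$$S(\sigma)=h\,[P^*-P(b+\sigma,x_0)]\ge0 .$$
For an ODE, put $\bar p=p(x(a))$ and $G(t)=p(x(t))-\bar p$, and assume $G\not\equiv0$. Both functions are analytic, and $S'(\sigma)=G(a+\sigma)-G(b+\sigma)$. In particular $G(b)=0$. Define $\mu\ge1$, $\alpha\ne0$, an even integer $\nu$ and $\kappa>0$ by
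$$G(a+\tau)=\alpha\tau^\mu+O(\tau^{\mu+1}),\qquad S(\sigma)=\kappa\sigma^\nu+O(\sigma^{\nu+1}).$$
If $S\equiv0$, set $\nu=\infty$ and read $\nu/(\nu-\mu)$ as $1$.

**Definition 3.1.** The window is *obstructed* if $\nu>\mu+1$, or if $\nu=\mu+1$ and $\alpha\notin[0,\nu\kappa]$.

Suppose both edge slopes $G'(a)$ and $G'(b)$ are nonzero. Then $\mu=1$ and $S''(0)=G'(a)-G'(b)\ge0$. Hence the window is obstructed exactly when the slopes have the same sign. Otherwise $G'(a)>0>G'(b)$.

## 4 Second-Clock Lower Bounds

### 4.1 The Opening Edge

Take a certificate of clock degree at most $2k$ and excess $\varepsilon$. Define
$$q(\sigma,t)=-h\,\mathcal Lv(b+\sigma,t,x(t)),\qquad e(\sigma,t)=q(\sigma,t)-(p(x(t))-h\xi)\mathbf 1_{t\ge a+\sigma}.$$
The function $q$ is a polynomial of degree at most $2k$ in $\sigma$. The certificate inequalities and Dynkin's formula give
$$e(\sigma,t)\ge0\quad(0\le t\le b+\sigma),\qquad \mathbb E\int_0^{b+\sigma}e(\sigma,t)\,dt\le h\varepsilon+S(\sigma).\tag{2}$$
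Fix $R>0$ with $3R<\min(a,h,T-b)$.

**Lemma 4.1.** Suppose $S(\sigma)\le C|\sigma|^\nu$ for an integer $\nu$. There is $\theta_0>0$ such that, for $0\le\sigma_0\le R/2$,
$$\mathbb E\int_{a+\sigma_0}^{a+\sigma_0+\theta_0/k}|p(x(t))-h\xi|\,dt\le C\eta,\qquad \eta=\varepsilon+(\sigma_0+1/k)^\nu .$$
If $S\equiv0$, this holds with $\eta=\varepsilon$.

*Proof.* Call the interval $B$ and the left side $W$. Consider the polynomial
$$Q(\sigma)=\mathbb E\int_B\operatorname{sgn}(p(x(t))-h\xi)\,q(\sigma,t)\,dt .$$
By (2), for $|\sigma-\sigma_0|\le R$,
$$\Big|Q(\sigma)-\mathbb E\int_{B\cap[a+\sigma,\infty)}|p(x(t))-h\xi|\,dt\Big|\le C\eta\,(1+k|\sigma-\sigma_0|)^\nu .$$
Thus $Q(\sigma_0)-Q(\sigma_0+\theta_0/k)\ge W-C\eta$. Lemma 2.3(1) bounds the same difference above by $C\theta_0(W+\eta)$. The constants are independent of $\theta_0\le\min(c_0,1)$. Choose $\theta_0$ with $C\theta_0\le1/2$. ∎

### 4.2 The Barrier

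**Theorem 4.2.** Assume A1–A3. For large $k$, every certificate of clock degree at most $2k$ satisfies the following bounds, and so does $\varepsilon_k$.

1. If the dynamics are an ODE and the window is obstructed, then $\varepsilon\ge ck^{-\nu/(\nu-\mu)}$.
2. If $p(x(a))$ is not almost surely constant, then $\varepsilon\ge c/k$.

*Proof.* By Lemma 2.2 it suffices to treat certificates.

*Random signal.* Here $\inf_z\mathbb E|p(x(a))-z|>0$. By continuity in $L^1$, a positive lower bound persists at nearby times. The function $\mathbb Ep(x(t))$ is Lipschitz and $S$ has an interior minimum at $0$, so $S(\sigma)\le C\sigma^2$. Lemma 4.1 at $\sigma_0=0$ gives $c/k\le C(\varepsilon+k^{-2})$. This proves the second claim.

*The case $\nu>\mu+1$.* Apply Lemma 4.1 at $0$ and at $\sigma_0=\theta k^{-1/(\nu-\mu)}$, where $\theta>0$ is small and fixed. The triangle inequality eliminates $\xi$. Since $k\sigma_0\to\infty$,
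$$c\,\frac{\sigma_0^\mu}{k}\le\int_0^{\theta_0/k}|G(a+\sigma_0+\tau)-G(a+\tau)|\,d\tau\le C(\varepsilon+\sigma_0^\nu)$$
for $k\ge k_0(\theta)$, with constants independent of $\theta$. Therefore
$$C\varepsilon\ge(c\theta^\mu-C\theta^\nu)\,k^{-\nu/(\nu-\mu)},$$
and a small $\theta$ proves the claim. If $S\equiv0$, take $\sigma_0=\theta$ and omit the term $\sigma_0^\nu$.

*The case $\nu=\mu+1$.* The edge and the loss $S$ now have the same size at scale $1/k$. The proof finds a smaller scale at which the certificate has almost no term of order $\sigma^\nu$.

We may assume $\varepsilon\le k^{-\nu}$. Put $d=\bar p-h\xi$. Lemma 4.1 at $\sigma_0=0$ gives $|d|\le Ck^{-\mu}$. For a measurable $\psi$ with $|\psi|\le1$, supported in $|t-a|\le1/k$, let $Q_\psi(\sigma)=\int\psi(t)q(\sigma,t)\,dt$. By (2),
$$|Q_\psi(\sigma)|\le Ck^{-\nu}(1+k|\sigma|)^\nu\qquad(|\sigma|\le R).$$
Lemma 2.3(1) yields, uniformly in $\psi$,
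$$|Q_\psi^{(\nu)}(\sigma)|\le C,\qquad|Q_\psi^{(\nu+1)}(\sigma)|\le Ck\qquad(|\sigma|\le c_0/k).\tag{3}$$

Fix $0<\theta<\min(c_0,1)$ and $L=\lceil1/\theta\rceil$. Consider the disjoint sets
$$B_j=\{t:\ \theta^{j+1}/k<|t-a|\le\theta^j/k\},\qquad 1\le j\le L,$$
and put $Q_j=Q_{\mathbf 1_{B_j}}$. Applying (3) to $\psi=\sum_j\pm\mathbf 1_{B_j}$ gives $\sum_j|Q_j^{(\nu)}(0)|\le C$. Choose $j$ with $|Q_j^{(\nu)}(0)|\le C\theta$, and let $\lambda=\theta^j/k$. The second bound in (3) gives $|Q_j^{(\nu)}|\le C\theta$ on $[-\lambda,\lambda]$. On that interval, $Q_j$ is thus within $C\theta\lambda^\nu$ of a polynomial of degree below $\nu$.

Now set
$$E(\sigma)=\int_{B_j}e(\sigma,t)\,dt=Q_j(\sigma)-\text{const}+\int_a^{a+\sigma}\mathbf 1_{B_j}(t)\,(G(t)+d)\,dt .$$
For $|\sigma|\le\lambda$, the contribution of $G$ is $\alpha\sigma^\nu/\nu+O(\theta\lambda^\nu)$. The contribution of $d$ is odd in $\sigma$. As $\nu$ is even,
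$$\frac{E(\lambda z)+E(-\lambda z)}{2\lambda^\nu}=\Pi(z)+O(\theta)\qquad(|z|\le1),\tag{4}$$
where $\Pi$ has degree $\nu$ and leading coefficient $\alpha/\nu$. By (2), the left side lies between $0$ and $\kappa z^\nu+h\varepsilon\lambda^{-\nu}+C\theta$.

Let $\delta_0$ be the infimum of $\max_{|z|\le1}\operatorname{dist}(\Pi(z),[0,\kappa z^\nu])$ over all polynomials with that degree and leading coefficient. The infimum is attained, by coercivity in finite dimension. The inequalities $0\le\Pi\le\kappa z^\nu$ would force all lower coefficients to vanish and give $0\le\alpha/\nu\le\kappa$. Since the window is obstructed, $\delta_0>0$.

Equation (4) gives $\delta_0\le h\varepsilon\lambda^{-\nu}+C\theta$, with $C$ independent of $\theta$. Fix $\theta$ with $C\theta\le\delta_0/2$. Then $\varepsilon\ge\delta_0\theta^{L\nu}k^{-\nu}/(2h)$. ∎

**Remark 1.** The coefficients $v_i(t,x)$ were arbitrary. The bounds therefore survive any refinement of the basis in $(t,x)$, any stronger Positivstellensatz, and any appended states that leave the signal unchanged.

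## 5 Matching Moment-SOS Bounds

**Theorem 5.1.** Assume A1–A4 and $\nu>\mu$. Then $\varepsilon_k\le Ck^{-\nu/(\nu-\mu)}$. For an obstructed window, consequently,
$$p_k^*-P^*=\Theta\big(k^{-\nu/(\nu-\mu)}\big).$$

### 5.1 Smooth Functions and Pseudo-Moments

Choose $I=[t_-,t_+]$ with $t_-<0<T<t_+$ such that the trajectory exists near $I$. Put $g_I(t)=(t-t_-)(t_+-t)$.

For a smooth function $\phi(s,t)$ on $I^2$, let $\|\phi\|$ be the sum of the absolute values of its tensor Chebyshev coefficients. This norm is submultiplicative. Truncating a fixed smooth function at degree $ck$ changes it by $O(k^{-\infty})$ in norm. Given a feasible point of Problem 2.1, define $y^\pm(\phi)$ by truncating $\phi$ at total degree $k/2$.

Let $\mathcal Q^\pm$ be the module of $g_h,g_\pm$ in $\mathbb R[s,t]$.

**Lemma 5.2.** Under A1–A4, the following hold uniformly over feasible points.

1. Let $F$ lie in $\mathcal Q^\pm$ truncated at degree $k/4$, with $\|F\|\le k^{C}$. Let $\psi$ be a linear combination of fixed smooth functions with coefficients bounded by $k^{C}$. Then $y^\pm(\psi^2F)\gtrsim0$.
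2. If a fixed smooth $\phi$ is a sum of squares of smooth functions near each point of $\Omega_\pm$, then $y^\pm(\phi)\gtrsim0$.
3. $y^+(p-\bar p)=y^+(G)+O(k^{-\infty})$.

*Proof.* See Appendix B. ∎

Since $y^+(1)=h$, the third statement gives
$$y^+(p)-hP^*=y^+(G)-\int_a^bG+O(k^{-\infty}).\tag{5}$$

For small $\rho>0$, choose smooth $\chi_1(s),\chi_2(s)$ with $\chi_1^2+\chi_2^2=1$. Take $\chi_1$ supported in $|s-b|<\rho$ and $\chi_2=0$ on $|s-b|\le\rho/2$. Call a function *tame* if it is a sum of a bounded number of products, each of a fixed smooth function and a polynomial of degree at most $k/4$ and norm at most $k^C$.

**Lemma 5.3.** Let $H(t)$ be a fixed smooth function with $\int_{s-h}^sH<\int_a^bH$ whenever $s\in[h,T]$ and $|s-b|\ge\rho/2$. Suppose a tame $\phi$ and a number $\eta_k\ge0$ satisfy
$$y^-(\chi_1^2\phi)\gtrsim0,\qquad y^+(\chi_1^2(\phi-H))\gtrsim0,\qquad\int_0^s\phi\,dt\le\int_a^bH+\eta_k\quad(|s-b|\le\rho).$$
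Then $y^+(H)\lesssim\int_a^bH+\eta_k$.

*Proof.* Smooth $H(t)\mathbf 1_{t\ge s-h}$ from above in a thin strip around its jump, and add a small positive constant. This gives a fixed smooth $\phi_2$ with $\phi_2>0$ on $\Omega_-$ and $\phi_2>H$ on $\Omega_+$. By compactness, it can be chosen with $\int_0^s\phi_2\,dt\le\int_a^bH$ for $|s-b|\ge\rho/2$.

Let $\Phi=\chi_1^2\phi+\chi_2^2\phi_2$. Lemma 5.2(2) and the hypotheses give $y^+(H)\lesssim(y^++y^-)(\Phi)$. The truncation $\hat\Phi$ is uniformly within $O(k^{-\infty})$ of $\Phi$. Testing (1) with $v=\int_t^s\hat\Phi(s,t')\,dt'$ gives
$$(y^++y^-)(\Phi)=y^0\Big(\int_0^s\hat\Phi\,dt\Big)\le\max_{s\in[h,T]}\int_0^s\hat\Phi\,dt\lesssim\int_a^bH+\eta_k .$$
The middle step is Markov–Lukács. ∎

### 5.2 Proof of Theorem 5.1

Uniqueness of $b$ makes $\nu$ finite and gives $S(\sigma)\ge c_1\sigma^\nu$ on its whole domain. For a constant $M$ chosen below, put
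$$j=\min(\mu,\nu/2),\qquad\sigma_*=k^{-1/(\nu-\mu)},\qquad\lambda=M\sigma_*^{2j-\mu}.$$
Factor $G=F_1F_2$ with $F_1=(t-a)^j$ and $F_2$ smooth. The squares $Z_\pm=(F_1\pm\lambda F_2)^2/(4\lambda)$ satisfy $Z_+-Z_-=G$.

Take $U^\pm$ from Lemma 2.3(2) on an interval $[-R_1,R_1]$, where $R_1\ge T$ bounds $|u|$ on $I^2$. Define the tame function
$$\phi=Z_+U^+(u)-Z_-U^-(u).$$
We verify the hypotheses of Lemma 5.3 with $H=G$.

*Inside the window.* We have $\phi-G=Z_+(U^+-1)+Z_-(1-U^-)$. Both parentheses are nonnegative for $u\in[0,h]$, so they lie in $\mathcal Q^+$ by Markov–Lukács. Lemma 5.2(1) applies.

*Before the window.* Both $U^+$ and $-U^-$ have the form $\phi_1^2-u(u+R_1)\phi_2^2$. Their products with $s-h$ lie in $\mathcal Q^-$, because $s-h\in\mathcal Q^-$ and
$$-R_1(s-h)u(u+R_1)=(u^2+g_-)(u+R_1)^2+u^2\big[t^2+g_-+(s-h)(R_1+h-s)\big].$$
Here $(s-h)(R_1+h-s)$ is nonnegative on $[h,T]$ and so belongs to the module of $g_h$. Since $\chi_1/\sqrt{s-h}$ is smooth, Lemma 5.2(1) gives $y^-(\chi_1^2\phi)\gtrsim0$.

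*The integral.* Write $\sigma=s-b$ and $z=1+|\sigma|/\sigma_*$. Since $\sigma_*\ge1/k$, we have $|t-a|\le z\sigma_*(1+k|u|)$. Also
$$\phi-G\mathbf 1_{u\ge0}\le C\big(|t-a|^{2j}/\lambda+\lambda|t-a|^{2\mu-2j}\big)(1+k|u|)^{-\nu-2}.$$
The exponents satisfy $2j\le\nu$ and $2\mu-2j<\nu$. Integrating, and using $1/k=\sigma_*^{\nu-\mu}$, gives
$$\int_0^s\phi\,dt-\int_a^bG\le\sigma_*^\nu\Big[\frac CMz^\nu+CMz^{2\mu-2j}-c_1(z-1)^\nu\Big],$$
with $C$ independent of $M$. For $M=2C/c_1$, the bracket is bounded above on $z\ge1$. Lemma 5.3 and (5) now give $\varepsilon_k\le C\sigma_*^\nu$. ∎

## 6 Unobstructed Windows

Suppose the state contains a block $z$ with $\dot z=Az$. Its *rank* $r$ is the dimension over $\mathbb Q$ of the span of the exponents $\lambda$ in the terms $t^ie^{\lambda t}$ of $z(t)$. Write $F^*(t)=F(t,z(t))$ and
$$\mathcal E_m=\{F^*:\ F\in\mathbb R[t,z],\ \deg F\le m\}.$$
This space is invariant under differentiation and translation, and
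$$cm^{r+1}\le\dim\mathcal E_m\le Cm^{r+1}.\tag{6}$$
For the upper estimate, there are $O(m^r)$ sums of at most $m$ exponents, each with multiplicity $O(m)$. For the lower estimate, the complex span of the coordinates of $z(t)$ is invariant under differentiation, so it contains every $e^{\lambda t}$ that occurs. Monomials in $t$ and in $r$ such exponentials with independent exponents are linearly independent.

### 6.1 Acceleration by Appended States

**Theorem 6.1.** Assume A1–A4 and $G'(a)>0>G'(b)$. If the state contains a linear block of rank $r\ge1$, then
$$\varepsilon_k\le Ck^{-2r-2}\log^2k .$$
The other states may be nonlinear, and the signal need not depend on the block.

Any rank can be reached by appending $\dot z_i=-\sqrt{\pi_i}\,z_i$, $z_i(0)=1$, for distinct primes $\pi_i$. By Theorem 4.2, this cannot improve the order $k^{-2}$ when the slopes have the same sign.

**Lemma 6.2.** Under the assumptions of Theorem 6.1, let $H_0(t)$ be a fixed smooth function whose positive part has a derivative of bounded variation. Then
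$$y^+(H_0)\le\int_I(H_0)_++Ck^{-2r-2}\log^2k .$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 6.1.* Choose $\rho$ so that $G$ has the sign of $t-a$ within $2\rho$ of $a$, and the sign of $b-t$ within $2\rho$ of $b$. Let $0\le\zeta\le1$ be smooth, vanish near $a$, and equal $1$ outside $[a-\rho',a+\rho']$, where $\rho'<\rho$. Put $H=\zeta^2G$ and $H_0=G-H$. For small $\rho'$, the function $H$ satisfies the strict inequality in Lemma 5.3.

Take the smooth function $\phi=H\mathbf 1_{t\ge a}$, and let $|s-b|<\rho$. Near $\Omega_-$ we have $t<a+\rho$, where $\phi$ is a smooth square. Near $\Omega_+$ we have $t>a-\rho$, where $\phi-H=-\zeta^2G\mathbf 1_{t<a}$ is a smooth square. The sign of $G$ near $b$ gives $\int_0^s\phi\le\int_a^bH$. Lemmas 5.2(2) and 5.3 yield $y^+(H)\lesssim\int_a^bH$.

Finally $(H_0)_+=H_0\mathbf 1_{t\ge a}$, so $\int_I(H_0)_+=\int_a^bH_0$. Add the bound of Lemma 6.2 and use (5). ∎

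### 6.2 Limits of the Acceleration

**Proposition 6.3.** Assume A1–A3 for an ODE with $G'(a)\ne0$.

1. If $\dot x=Ax$ and the optimal trajectory has rank $r$, then $\varepsilon_k\ge ck^{-2r-2}$.
2. If $X_0$ has nonempty interior, then $\varepsilon_k\ge ck^{-2}$.

*Proof.* Let $\mathcal E$ be a translation-invariant space of continuous functions of dimension at most $N$, with $N$ large. We first show that, for all $q\in\mathcal E$ and $d\in\mathbb R$,
$$\int_{a-R}^{a+R}|q-K|\ge cN^{-2},\qquad K=(G+d)\mathbf 1_{t\ge a}.\tag{7}$$
The Legendre polynomial $\mathsf P_4$ is bounded by $1$ and annihilates cubics on $[-1,1]$. It also satisfies $\int_0^1\mathsf P_4=0$ and $\int_0^1\tau\mathsf P_4(\tau)\,d\tau=-1/48$. With $\ell=R/(2N+1)$, define
$$\Lambda_i(\phi)=\int_{-\ell}^{\ell}\phi(a+2i\ell+\tau)\,\mathsf P_4(\tau/\ell)\,d\tau,\qquad|i|\le N .$$
Independently of $d$,
$$\Lambda_0(K)=-\alpha\ell^2/48+O(\ell^3),\qquad\sum_{i\ne0}|\Lambda_i(K)|=O(\ell^4).$$
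The sum $\sum_i|\Lambda_i(q-K)|$ is at most the integral in (7). If that integral were below $|\alpha|\ell^2/100$, the matrix $(\Lambda_{i-j}(q))_{0\le i,j\le N}$ would be strictly diagonally dominant. The $N+1$ translates $q(\cdot-2j\ell)$ would then be independent, a contradiction.

By Lemma 2.2, consider a polynomial certificate of degree at most $2k$ and excess $\varepsilon\le1$. In the first case $q(0,\cdot)\in\mathcal E_{2k}$, so (2), (6) and (7) give the claim.

In the second case, the polynomial $-h\mathcal Lv(b,t,x)$ has degree $O(k)$ and is nonnegative on $[0,a]\times X$. As in (2), its integral over $[0,a]$ along every trajectory from $X_0$ is at most $C$. The flow is a local diffeomorphism, so its $L^1$ norm on a fixed cube is bounded. Its coefficients are therefore at most $C^k$.

After shrinking $R$, the optimal trajectory is holomorphic on $|t-a|\le2R$, and $|q(0,t)|\le C^k$ there. A Taylor polynomial of degree $O(k)$ approximates $q(0,\cdot)$ within $2^{-k}$ on $[a-R,a+R]$. Apply (7) to the space of such polynomials and use (2). ∎

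## 7 Examples

Take $T=3$, $h=1$ and $[a,b]=[1,2]$. Each signal below is an exponential polynomial, and hence a linear output of a linear system started from a point. Let $X$ be a large ball.

### 7.1 Every Rational Exponent

**Corollary 7.1.** For every rational $\omega>1$, there is a linear system with a linear output for which $p_k^*-P^*=\Theta(k^{-\omega})$.

*Proof.* Write $\omega=n_1/n_2$ with positive integers $n_1>n_2$. Set $\nu=2n_1$ and $\mu=2n_1-2n_2$. The Bernoulli polynomial $B_\nu$ satisfies $B_\nu(\sigma+1)-B_\nu(\sigma)=\nu\sigma^{\nu-1}$. Let
$$G(t)=-B_\nu(t-1)+\Pi(\sin2\pi t),$$
with the polynomial $\Pi$ chosen so that $G(t)=(t-1)^\mu+O((t-1)^{\mu+1})$. The periodic term does not affect $S$, so $S(\sigma)=\sigma^\nu$. The optimal window is unique, and it is obstructed because $\nu-\mu\ge2$. Apply Theorem 5.1. ∎

For the signal $\sin2\pi t$ alone, $S\equiv0$ and Theorem 4.2 gives $\varepsilon_k\ge c/k$. No guarantee better than $1/k$ can therefore cover even the harmonic oscillator.

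### 7.2 A Ripple That Averages to Zero

Consider the linear system with trajectory $(1,t,t^2,\sin2\pi t,\cos2\pi t)$, which has rank one. Give it the output
$$G(t)=(t-1)(2-t)+\frac K{2\pi}\sin2\pi t .$$
Every windowed mean is independent of $K$, but the edge slopes are $K+1$ and $K-1$. The results above give the following errors.

| | $\lvert K\rvert<1$ | $\lvert K\rvert>1$ |
|---|---|---|
| Original system | $k^{-4+o(1)}$ | $\Theta(k^{-2})$ |
| With $j$ states appended as in Section 6.1 | $k^{-4-2j+o(1)}$ | $\Theta(k^{-2})$ |

## 8 Conclusion

For an obstructed window, polynomial dependence on the closing time alone forces an error of order $k^{-\nu/(\nu-\mu)}$. With one initial state and one optimal window, the hierarchy of [1] already attains this order. Improving that order requires a different treatment of the second clock.

The upper bounds here do not cover noise or general initial sets, and the expected-shortfall hierarchy is not treated. Exact rates for unobstructed windows with a vanishing edge slope remain open, as does the logarithmic gap between Theorem 6.1 and Proposition 6.3. All statements concern exact optimal values and make no claim about floating-point performance.

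## References

1. J. Miller, N. Schmid, M. Tacchi, D. Henrion and R. S. Smith, "Peak time-windowed risk estimation of stochastic processes," arXiv:2404.06961, 2024.
2. M. Korda, D. Henrion and C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," *Systems & Control Letters* 100, 2017.
3. C. Schlosser, M. Tacchi and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436, 2024.
4. G. Stengle, "Complexity estimates for the Schmüdgen Positivstellensatz," *J. Complexity* 12, 1996.
5. A. Taveira Blomenhofer et al., "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.
6. S. Gribling, E. de Klerk and J. C. Vera, "Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies," arXiv:2605.31496, 2026.
7. A. Rudi, U. Marteau-Ferey and F. Bach, "Finding global minima via kernel approximations," arXiv:2012.11978, 2020.
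8. D. Coman and E. A. Poletsky, "Polynomial estimates, exponential curves and Diophantine approximation," *Math. Res. Lett.* 17, 2010.
9. S. Kadyrov and M. Lawrence, "Bernstein–Walsh inequalities in higher dimensions over exponential curves," *Constr. Approx.* 44, 2016.
10. A. Shapiro, "Semi-infinite programming, duality, discretization and optimality conditions," *Optimization* 58, 2009.
11. M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.* 42, 1993.
12. G. Freud, "Über einseitige Approximation durch Polynome I," *Acta Sci. Math. (Szeged)* 16, 1955.

## A Proof of Lemma 2.3

Rescale to $R=1$. For even $K$, the Chebyshev polynomial $\mathsf T_K$ takes the same real value at $\pm i/K$, of modulus at least $3/2$. Hence
$$D(u)=\frac{1-\mathsf T_K(u)/\mathsf T_K(i/K)}{1+K^2u^2}$$
is a real polynomial, and $1/3\le(1+K^2u^2)D(u)\le5/3$ on $[-1,1]$. Bernstein's inequality gives $|\mathsf T_K|\le e^{1/4}$, and so $|D|\ge c$, on the complex disc $|u|\le1/(4K)$.

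For the first statement, take $K=2k$. The polynomial $QD^\nu$ has degree $O(k)$ and is bounded on $[-1,1]$, so it is bounded on that disc. Divide by $D^\nu$ and apply Cauchy's estimates.

For the second, take $K$ comparable to a small multiple of $k$. The polynomial $U(u)=\int_{-1}^uD^{\nu+2}\big/\int_{-1}^1D^{\nu+2}$ satisfies
$$|U-\mathbf 1_{u\ge0}|\le C(1+K|u|)^{-2\nu-3}\le C'D^{\nu+1}.$$
Take $U^\pm=U\pm C'D^{\nu+1}$. ∎

## B Proof of Lemma 5.2

### B.1 Positivity

Both modules $\mathcal Q^\pm$ contain a ball constraint. For $\mathcal Q^+$, the generators bound $s$ and $u$. For $\mathcal Q^-$, use $(s-h)^2-t^2=u^2+2g_-$. By Putinar's theorem, a fixed polynomial $g(s,t)$ that is positive on $\Omega_\pm$ satisfies $y^\pm(gF^2)\ge0$ for $\deg F\le k-C$.

Put $y=y^++y^-$. Testing (1) with $1$ and $t$ gives $y(1)=y^\tau(s)\le T$. For the Chebyshev polynomials of $I$, the polynomial $1-\mathsf T_i^2$ is $g_I$ times a square. Cauchy–Schwarz then gives $|y^\pm(\mathsf T_i(s)\mathsf T_j(t))|\le T$ for $i,j\le k/2$. Hence
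$$|y^\pm(\phi)|\le T\|\phi\|.$$

For the first statement, truncate $\psi$ at degree $k/8$. This changes $y^\pm(\psi^2F)$ by $O(k^{-\infty})$ and makes it nonnegative.

For the second, near a point outside $\Omega_\pm$ some generator $g$ is negative. There $\phi=(\phi+M)+g\cdot M/(-g)$, and both coefficients are smooth squares for large $M$. A finite partition of unity by squares thus writes $\phi$ as a sum of smooth squares multiplied by $1$, $g_h$ or $g_\pm$. Apply the first statement.

### B.2 An Energy Inequality

Under A4, Cauchy–Schwarz shows that $y^0$ evaluates polynomials in $x$ at $x_0$. Put $w=T+2-t$ and $B=T+3$. For $1\le\ell\le k/4$, define the seminorm $|F|_\ell=y(w^{2\ell}F^2)^{1/2}$ on polynomials $F(t,x)$ of degree at most $k/2$. Since $w^2-1$ and $B^2-w^2$ are positive on $\Omega_\pm$,
$$|y^\pm(F)|\le\sqrt T\,|F|_\ell,\qquad y(w^{2\ell+2}F^2)\le B^2|F|_\ell^2 .\tag{8}$$
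Suppose also that $\deg\mathcal LF\le k/2$. Test (1) with $w^{2\ell+1}F^2$. The terminal term is nonnegative, so
$$(2\ell+1)|F|_\ell^2\le B^{2\ell+1}F(0,x_0)^2+2B|F|_\ell\,|\mathcal LF|_\ell .$$
Solving this quadratic inequality gives
$$|F|_\ell\le B^{\ell+1}|F(0,x_0)|+\frac B\ell\,|\mathcal LF|_\ell .\tag{9}$$

Let $\hat x(t)$ be the Chebyshev truncation of $x(t)$ at degree $\lfloor\delta k\rfloor$. Take $\delta>0$ small enough that the products below have degree at most $k/2$. Put $F_i=x_i-\hat x_i(t)$. Then
$$\mathcal LF_i=\sum_jM_{ij}(t,x,\hat x(t))\,F_j+\big[f_i(t,\hat x(t))-\hat x_i'(t)\big],$$
where the $M_{ij}$ are fixed polynomials. The bracket is $O(k^{-\infty})$ on $I$.

Multiplication by a coordinate of $x$ increases $|\cdot|_\ell$ by at most a constant factor, by the ball constraint. Multiplication by a polynomial in $t$ increases it by at most that polynomial's supremum on $I$, by Markov–Lukács. Thus
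$$\sum_i|\mathcal LF_i|_\ell\le C\sum_i|F_i|_\ell+B^\ell O(k^{-\infty}),$$
with $C$ independent of $\ell$. Fix $\ell\ge2BC$. Then (9) gives $|F_i|_\ell=O(k^{-\infty})$.

The same factorization gives $|p(x)-p(\hat x)|_\ell=O(k^{-\infty})$. Also $\|p(\hat x)-\bar p-G\|=O(k^{-\infty})$. Together with (8), these prove the third statement. ∎

## C Proof of Lemma 6.2

For a function analytic near $0$, write $[\psi]_\varrho=\sum_{i\ge0}\varrho^i|\psi^{(i)}(0)|$. Then
$$[\phi\psi]_{\varrho/2}\le[\phi]_\varrho[\psi]_\varrho,\qquad[\psi']_\varrho\le[\psi]_\varrho/\varrho .$$
Let $\Delta\ge1$ bound the spectral radius of $A$. For a small constant $\delta>0$ chosen below, set
$$m=\lfloor\delta k\rfloor,\qquad N=\dim\mathcal E_m,\qquad J=\lfloor N/\log N\rfloor,\qquad\varrho=1/(2\Delta m).$$

### C.1 Derivatives at the Initial Time Control the Pseudo-Moments

The generator preserves polynomials in $(t,z)$ of degree at most $3m$, and its spectral radius there is at most $3\Delta m$. Iterate (9) with $\ell=\lfloor k/4\rfloor$. If $3\Delta mB<\ell$, the remainder $(B/\ell)^i|\mathcal L^iF|_\ell$ tends to zero as $i\to\infty$. Using (8), we obtain
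$$|y^\pm(F)|\le C_0^k\,[F^*]_{C_0/k}\qquad(F\in\mathbb R[t,z],\ \deg F\le3m),\tag{10}$$
where $C_0$ is independent of $\delta$. Decrease $\delta$ so that also $8\Delta C_0\delta\le1/200$.

Suppose now that $F^*=O(t^{N-1})$ and $[F^*]_{\varrho/4}\le100^N$. Then (10) gives
$$|y^\pm(F)|\le C_0^k\,200^{1-N}100^N=O(k^{-\infty}),\tag{11}$$
because $N\ge ck^2$ by (6).

### C.2 Lifting Univariate Polynomials

The space $\mathcal E_m$ is the solution space of an equation $\prod_{j=1}^N(\partial_t-\lambda_j)\psi=0$ with $|\lambda_j|\le\Delta m$. For each $\phi\in\mathbb R[t]$, there is therefore $\tilde\phi\in\mathbb R[t,z]$ of degree at most $m$ with $\tilde\phi^*-\phi=O(t^N)$.

Let $\Xi(\zeta)=\prod_j(1-\lambda_j\zeta)$. The differential equation says that $\Xi(\zeta)\sum_i(\tilde\phi^*)^{(i)}(0)\zeta^i$ equals the part of $\Xi(\zeta)\sum_i\phi^{(i)}(0)\zeta^i$ of degree below $N$. In the submultiplicative norm $\sum_i\varrho^i|c_i|$ on power series, $\Xi$ has norm at most $(3/2)^N$ and $1/\Xi$ has norm at most $2^N$. Hence
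$$[\tilde\phi^*]_\varrho\le3^N[\phi]_\varrho .$$

Now let $\phi\ge0$ on $I$, with $\deg\phi\le2J$ and $\int_I\phi\le C$. Write $\phi=\phi_1^2+g_I\phi_2^2$. The $\phi_i$ are bounded in $L^2[0,T]$, so their coefficients are at most $C^J$. It follows that $[\phi_i]_\varrho\le(CJ)^J\le e^N$. Define
$$\phi^\sharp=\tilde\phi_1^{\,2}+g_I\tilde\phi_2^{\,2}.$$
This polynomial has degree at most $3m$. The functionals $y^\pm$ are nonnegative on it, and so is $y^\tau$ after setting $t=s$. Moreover,
$$(\phi^\sharp)^*-\phi=O(t^N),\qquad[(\phi^\sharp)^*]_{\varrho/4}\le C(3e)^{2N}.\tag{12}$$

### C.3 The Majorant

Let $\hat H$ be the truncation of $H_0$ at degree $m$. Then $[\hat H]_\varrho\le(Cm)^m\le e^N$. Take Freud's majorant of $(H_0)_+$ and add a constant of size $O(k^{-\infty})$. This gives a polynomial $W$ of degree below $2J$ with
$$W\ge\max(0,\hat H)\ \text{ on }I,\qquad\int_IW\le\int_I(H_0)_++CJ^{-2}.$$
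Put $V(t)=\int_t^{t_+}W$. Section C.2 applies to $V$, $W$ and $W-\hat H$. By (12) and $(3e)^2<100$, both residuals
$$-\mathcal LV^\sharp-W^\sharp,\qquad-\mathcal LV^\sharp-\hat H-(W-\hat H)^\sharp$$
satisfy the hypotheses of (11). Therefore $y^-(-\mathcal LV^\sharp)\gtrsim0$ and $y^+(-\mathcal LV^\sharp)\gtrsim y^+(H_0)$. Testing (1) with $V^\sharp$ gives
$$y^+(H_0)\lesssim y(-\mathcal LV^\sharp)=V(0)-y^\tau(V^\sharp)\le\int_IW .$$
By (6), $J\ge ck^{r+1}/\log k$, which proves the lemma. ∎
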